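# Learning truthful auctions from noisy data: a characterization for shift-closed classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitercik and Yan asked whether imperceptible noise in a training set can ruin the revenue of a learned mechanism, and gave guarantees for three simple classes. We study the question for general multi-item auctions that are exactly dominant-strategy truthful in expectation. The numbers of buyers and items are fixed, and values are bounded and arbitrarily correlated. Learners may output any truthful auction and need not be efficient.

Our main result concerns benchmark classes that are closed under shifting prices. For such a class, three tasks are equivalent: learning under small adversarial noise, under Gaussian noise of fixed variance, and under pure differential privacy. They are possible exactly when the class's revenue can be matched, to any accuracy and at every bid profile, by auctions whose menus are uniformly Lipschitz in the other buyers' bids.

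We also show that on each fixed distribution, one learner approaches the optimal revenue of *all* truthful auctions as the data grow and the adversarial noise vanishes. Finally, against Lipschitz menus, adversarial noise $\epsilon$ costs at most $(\log\log\frac1\epsilon)^{-1+o(1)}$ given $1/\epsilon$ samples, and $L$ Gaussian-noised samples give loss at most $(\log\log\log L)^{-1+o(1)}$. Both rates are tight for 4-Lipschitz menus, with three unit-demand buyers and two items or three additive buyers and three items.

## 1 Introduction

Optimal multi-item auctions rarely have a closed form, and sellers rarely know the distribution of their buyers' values. A large literature therefore learns auctions from samples. Those samples are seldom exact. They are rounded, estimated, or perturbed for privacy, and a tiny change in a bid can change an auction's revenue by a constant.

Vitercik and Yan [17] let an adversary move every training sample by $\epsilon$. They proved that empirical revenue maximization loses only $O(\epsilon)$ to this noise for second-price auctions with reserves and for single-priced lotteries, even when buyers are correlated. For item pricing they needed an assumption on the distribution, called dispersion. Their analysis proceeds class by class. It leaves open what makes a class of auctions tolerate noise, and whether the optimal auction tolerates it.

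### 1.1 Summary of main contributions and overview of techniques

Throughout, values are bounded, the numbers of buyers and items are fixed, and auctions may be randomized. Our learners output exactly truthful auctions, possibly from outside the benchmark class. We do not bound their running time.

Our main contribution is a characterization (Theorem 4.1). A truthful auction offers each buyer a menu that depends on the other bids. We prove that a shift-closed class can be learned from noisy data if and only if this dependence can be made uniformly Lipschitz at an arbitrarily small cost in revenue. The same condition characterizes learning under Gaussian noise of any fixed variance and under pure differential privacy. Jumps in allocations and payments can always be repaired. Only jumps in the menus can be an obstacle.

Our second contribution concerns the class of all truthful auctions. It cannot in general be learned at a uniform rate. Nevertheless, one learner converges to its optimal revenue on every distribution (Corollary 3.12), with no assumption of independence, density or dispersion.

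Our third contribution is the worst-case cost of noise against Lipschitz menus (Corollary 3.9 and Theorem 3.10), which is far from linear. With three buyers and 4-Lipschitz menus, revenue loss $\gamma$ can require adversarial noise doubly exponentially small in $1/\gamma$, or triply exponentially many Gaussian-noised samples. A single clean sample would identify the hard distribution.

The main difficulty is that ties involve several buyers. For one buyer, a small discount breaks near-ties in the seller's favor. With several buyers, discounts can make two of them demand the same item. Resolving the conflict afterwards destroys truthfulness, because each bid also changes the other menus.

We therefore coordinate the buyers through their own menus. At a given scale, each option proposes a perturbed Steiner point of the allocations used nearby, and carries a small bonus measuring the size of that set. The bonus makes all buyers choose nearly the same proposal, unless the set grows substantially at the next scale. Nested sets cannot do this often, so averaging over $K$ scales leaves error $\tilde O(1/K)$. Each scale is roughly the square root of the previous one, which gives $K\approx\log\log\frac1\epsilon$.

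### 1.2 Related research

**Revenue continuity:** The discount argument, attributed to Nisan in [2], gives square-root continuity for one buyer. Hart and Nisan [13] give a sharp form. Gonczarowski and Weinberg [11] and Brustle, Cai and Daskalakis [5] compete with optimal multi-buyer, multi-item auctions. They assume independent buyers and output approximately truthful auctions.

**Other models of noise:** Cai and Daskalakis [7] and Guo, Jordan and Zampetakis [12] treat independent buyers under Kolmogorov error. Makur et al. [16] obtain exact dominant-strategy guarantees for correlated buyers under total variation error. Moving every sample by $\epsilon$ can make either distance equal to 1.

**Menus:** GemNet [18] learns Lipschitz menus and adjusts their prices to prevent over-allocation. We address the complementary question of how much revenue is lost in making a feasible auction insensitive to noise.

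**Privacy:** Dispersion was introduced as a sufficient condition for online and private optimization [3]. Beimel, Nissim and Stemmer [4] characterize pure private learning of concept classes. Like them, we compare a private learner's output with one fixed distribution.

**Techniques:** The telescoping bound for Steiner points of nested sets comes from convex body chasing [6]. Our variant is the perturbed leader of [14, 1]. The quadratic term in our menus combines strong truthfulness [10] with sup-convolution [15]. Our Gaussian bounds use the standard moment method, as in [19].

## 2 Notation

There are $n$ buyers and $m$ items, and $d=nm$. A profile $v=(v_1,\dots,v_n)$ lies in $V=[0,1]^d$ unless stated otherwise. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

An allocation $x\in X\subseteq[0,1]^d$ lists the probability that each buyer receives each item. For additive buyers, $X$ is defined by $\sum_i x_{ij}\le1$. For unit-demand buyers we add $\sum_j x_{ij}\le1$. Our positive results and Theorem 4.1 only need $X$ to be compact, convex and downward closed, and to contain the unit vectors.

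An *auction* consists of Borel maps $x:V\to X$ and $p_i\ge0$ whose utilities $u_i(v)=v_i\cdot x_i(v)-p_i(v)$ are nonnegative and satisfy the truthfulness condition

$$u_i(v_i',v_{-i})\ge u_i(v)+x_i(v)\cdot(v_i'-v_i)\qquad\text{for all } v,\ v_i'.\tag{1}$$

Thus $u_i$ is nondecreasing and $m$-Lipschitz in $v_i$. Mixtures of auctions are auctions. We write

$$\mathrm{wel}(v)=v\cdot x(v),\qquad \mathrm{rev}_M(v)=\mathrm{wel}(v)-\sum_i u_i(v)\in[0,d],\qquad \mathrm{Rev}_{\mathcal D}(M)=\mathbb E_{v\sim\mathcal D}[\mathrm{rev}_M(v)].$$

An auction $N$ *$\gamma$-dominates* $M$ if $\mathrm{rev}_N\ge\mathrm{rev}_M-\gamma$ at every profile.

To *normalize* a pair $(x,u)$ with $x\ge0$ that satisfies (1), we replace $u_i(v)$ by $u_i(v)-u_i(0,v_{-i})$. This preserves (1) and makes utilities and payments nonnegative.

## 3 Learning under noise

**Noise models:** We draw $L$ independent profiles from an unknown distribution $\mathcal D$ and consider three models.

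- *Adversarial:* an adversary who sees all the profiles moves each by at most a known $\epsilon$ in $\|\cdot\|$.
- *Gaussian:* each profile is observed with independent $\mathcal N(0,\sigma^2I)$ noise, for a fixed, known $\sigma>0$.
- *Private:* the profiles are exact, but changing one may change the probability of any set of outputs by a factor of at most $e^\alpha$, for a fixed $\alpha>0$.

A learner outputs a random auction $N$, jointly measurable in the learner's outcome and the bids. Its *regret* against a class $\mathcal C$ is $\sup_{M\in\mathcal C}\mathrm{Rev}_{\mathcal D}(M)-\mathbb E[\mathrm{Rev}_{\mathcal D}(N)]$.

**Our approach:** We maximize estimated revenue over auctions that are Lipschitz in all bids. The work lies in showing that these auctions compete with discontinuous ones. Table 1 summarizes the results.

| Benchmark | Adversarial noise, $L\ge1/\epsilon$ | Gaussian noise |
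|---|---|---|
| Lipschitz menus (Corollary 3.9) | $(\log\log\frac1\epsilon)^{-1+o(1)}$ | $(\log\log\log L)^{-1+o(1)}$ |
| All auctions (Corollary 3.12) | tends to 0 for each $\mathcal D$ | tends to 0 for each $\mathcal D$ |

Table 1: Regret bounds for fixed $n$, $m$ and Lipschitz constant. The first row is tight in the settings of Theorem 3.10.

### 3.1 Robustness

**Definition 3.1.** An auction has *$\Lambda$-Lipschitz menus* if each $u_i(v_i,v_{-i})$ is $\Lambda$-Lipschitz in $v_{-i}$. It is *$A$-smooth* if every $x_{ij}$ and every $u_i$ is $A$-Lipschitz in the whole profile.

Lipschitz menus permit discontinuous allocations and revenue. Examples include VCG, affine maximizers with weights in a fixed positive range, second-price auctions with anonymous reserves, and the lotteries of [17]. Item pricing is not an example.

By the Arzelà–Ascoli theorem, the $A$-smooth auctions form a compact convex set under uniform convergence. They are easy to learn, as we verify in Appendix A.

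**Fact 3.2.** *Fix $d$, $\sigma$ and $\alpha$. In each model there is a learner whose regret against $\rho^{-1/2}$-smooth auctions is at most $7d\sqrt\rho$ for every $\mathcal D$. Here $\rho=\epsilon+O(L^{-1/(4d)})$ in the adversarial model, $\rho=O((\log L)^{-1/4})$ in the Gaussian model, and $\rho=O(L^{-1/(4d)})$ in the private model.*

We use three tools. The first makes an auction smooth by averaging. Below, $\xi$ is uniform on $V$.

**Lemma 3.3.** *Let $N$ be an auction on $[0,1]^d$ or $[0,2]^d$. Let $\lambda,\epsilon\in(0,1]$ and $b\in\mathbb R^d_{\ge0}$ be such that $v'=\lambda v+b+\epsilon\xi$ always lies in its domain when $v\in V$. Then some $(4d^2/\epsilon)$-smooth auction on $V$ has revenue at least $\mathbb E_\xi[\mathrm{rev}_N(v')]-d(\|b\|+\epsilon)$ at every $v$.*

*Proof.* The pair $(\mathbb E\,x(v'),\ \mathbb E\,u(v')/\lambda)$ satisfies (1). Its revenue is $\lambda^{-1}\mathbb E[\mathrm{rev}_N(v')-(b+\epsilon\xi)\cdot x(v')]$. Normalizing only raises this revenue and makes it nonnegative, which gives the bound. Moving $v$ by $t$ changes the law of $v'$ by at most $d\lambda t/\epsilon$ in total variation. Smoothness follows because $0\le u_i\le2m$ and normalizing at most doubles a Lipschitz constant. ∎

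The second tool steers a buyer among nearly optimal allocations. We write $\lfloor v\rfloor$ for $v$ rounded down to the grid of mesh $\epsilon$.

**Lemma 3.4.** *Let $0<R\le\eta\le\frac14$, $J\ge1$ and $0<2m\epsilon\le\beta\le\eta^2R^2/(8J)$. Let $U:[0,1]^m\to\mathbb R$ be $m$-Lipschitz. Suppose each grid point $z\in[0,1]^m$ has a proposal $y(z)\in[0,1]^m$ and a score $\phi(z)\in[0,J]$, with*

$$U(z)+y(z)\cdot(v-z)\le U(v)+\beta\qquad\text{for all }v.\tag{2}$$

*There is a menu with one option for each $z$, allocating $y(z)+\eta z$, with the following property. Every favorite option $z$ of a buyer with values $v$ satisfies $\|z-v\|\le R$ and $\phi(z)\ge\phi(\lfloor v\rfloor)-\eta$, and gives utility within $m\eta$ of $U(v)$.*

*Proof.* Let $\delta=2\beta/\eta$. Price option $z$ so that its utility is the affine function

$$q_z(v)=U(z)+y(z)\cdot(v-z)+\delta\phi(z)+\tfrac\eta2\left(|v|^2-|v-z|^2\right).$$

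For a favorite $z$, comparison with the option $\lfloor v\rfloor$ and inequality (2) give

$$U(v)-\beta+\delta\phi(\lfloor v\rfloor)\ \le\ q_z(v)-\tfrac\eta2|v|^2\ \le\ U(v)+\beta+\delta\phi(z)-\tfrac\eta2|v-z|^2.$$

Hence $\phi(\lfloor v\rfloor)-\phi(z)\le2\beta/\delta=\eta$ and $|v-z|^2\le\frac2\eta(2\beta+\delta J)\le R^2$. Also $|q_z(v)-U(v)|\le\beta+\delta J+m\eta/2\le m\eta$. ∎

The third tool removes small violations of feasibility.

**Lemma 3.5.** *Suppose $(x,u)$ satisfies (1), $x\ge0$ and $u_i\ge-m\eta$. Suppose that for each $v$ some $s\in X$ has $x(v)\le s+E\mathbf 1$. Then some auction has revenue at least $v\cdot x(v)-\sum_iu_i(v)-d\eta-d^2E$ at every $v$.*

*Proof.* Normalizing costs at most $d\eta$. Now divide $(x,u)$ by $1+dE$. The result is feasible because $\mathbf 1/d\in X$ and $X$ is convex and downward closed. The division costs $dE$ times the final revenue, which is at most $d$. ∎

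### 3.2 Auctions with Lipschitz menus

The next theorem is the main technical step. It produces one auction that nearly earns, at every profile, the best revenue that $M$ earns anywhere nearby.

**Theorem 3.6.** *Let $M$ have $\Lambda$-Lipschitz menus, let $K\ge2$ be an integer, and let $\epsilon_K=(32d(\Lambda+m)K^8)^{-2^K}$. There is an auction $N$ such that*

$$\mathrm{rev}_N(v)\ge\mathrm{rev}_M(w)-O\!\left(\frac{d^3\log^2K}{K}\right)\qquad\text{whenever }\|v-w\|\le\epsilon_K.$$

We first define the proposals. Let $\theta\in\mathbb R^d$ have independent coordinates with density $e^{-|t|}/2$. For nonempty $Y\subseteq X$ and $\mu>0$, put

$$h_Y(z)=\sup_{y\in Y}z\cdot y,\qquad F(Y,z,\mu)=\mathbb E[h_Y(z+\mu\theta)],\qquad s(Y,z,\mu)=\mathbb E[y(\theta)].$$

Here $y(\theta)$ is the almost surely unique maximizer of $(z+\mu\theta)\cdot y$ over the closed convex hull of $Y$. In particular, $s(Y,z,\mu)$ lies in that hull.

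**Lemma 3.7.**

1. *$h_Y(z)\le F(Y,z,\mu)\le h_Y(z)+d\mu/2$, and $z\cdot s(Y,z,\mu)\ge h_Y(z)-d\mu/2$.*
2. *If $Y\subseteq Y'$, then $\|s(Y',z,\mu)-s(Y,z,\mu)\|\le\min\{1,\ (F(Y',z,\mu)-F(Y,z,\mu))/\mu\}$.*
3. *Let $t=\|z-z'\|+|\mu-\mu'|$. Replacing $(z,\mu)$ by $(z',\mu')$ changes $F$ by at most $dt$ and $s$ by at most $2dt/\mu$.*

*Proof.* Part 1 follows from Jensen's inequality, the identity $F=z\cdot s+\mu\mathbb E[\theta\cdot y(\theta)]$, and the bound $\mathbb E[\theta\cdot y(\theta)]\le d/2$. Integration by parts gives $\mu s_j=\mathbb E[\mathrm{sign}(\theta_j)\,h_Y(z+\mu\theta)]$. Part 2 follows because $h_{Y'}\ge h_Y$. Part 3 follows from the same formula and $\mathbb E|h_Y(z+\mu\theta)-h_Y(z'+\mu'\theta)|\le dt$. ∎

*Proof of Theorem 3.6.* Write $M=(x,u)$.

**Scales.** Let $\eta=K^{-2}$ and $\kappa=\eta^4/(32d(\Lambda+m))$. Set $r_{K+1}=1$ and $r_k=\kappa r_{k+1}^2$, so that $\epsilon_K=\kappa r_1$. We use the grid of mesh $\epsilon_K$.

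Let $\zeta=(\ln K)/K\le\frac12$, and give scale $k\in[K]$ the weight $\pi_k=\zeta(1-\zeta)^{k-1}$. The weights sum to $1-(1-\zeta)^K$, and $(1-\zeta)^K\le1/K$.

Let $Y(z,r)=\{x(w):\|w-z\|\le r\}$, $Y_k(z)=Y(z,r_k)$ and $h(z,r)=h_{Y(z,r)}(z)\in[0,d]$. For $0\le k\le K$, define

$$g_k(z)=\frac2{r_{k+1}}\int_{r_{k+1}/2}^{r_{k+1}}h(z,r)\,dr,\qquad \mu_k(z)=\frac1K+\frac1d\sum_{j=k+1}^K(1-\zeta)^{j-1}\big(g_j(z)-g_{j-1}(z)\big).$$

The sum records the welfare gained at coarser scales. We spend that gain on a larger perturbation, which makes the proposals more stable. For $k\in[K]$ we have $g_{k-1}(z)\le h(z,r_k)\le g_k(z)$, so $\mu_k\in[1/K,2)$ is nonincreasing in $k$.

If $\|z-z'\|=t$, then $h(z',r)\le h(z,r+t)+dt$. Integrating shows that $g_k$ is $(3d/r_{k+1})$-Lipschitz. The coefficients of $g_k,\dots,g_K$ in $\mu_k$ have total absolute value at most $2/d$, so $\mu_k$ is $(6/r_{k+1})$-Lipschitz.

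**Menus.** Fix a scale $k$, a buyer $i$ and the rounded bids $z_{-i}=\lfloor v_{-i}\rfloor$. For each grid point $z_i$, write $z=(z_i,z_{-i})$. Its proposal is buyer $i$'s part of $s(Y_k(z),z,\mu_k(z))$, and its score is $F(Y_k(z),z,\mu_k(z))\in[0,2d]$.

Let $U=u_i(\cdot,z_{-i})$. If $\|w-z\|\le r_k$, then (1) gives

$$u_i(z)+x_i(w)\cdot(v_i-z_i)\le u_i(v_i,w_{-i})+(\Lambda+2m)r_k\le U(v_i)+2(\Lambda+m)r_k.$$

This inequality passes to the closed convex hull, so (2) holds with $\beta=2(\Lambda+m)r_k$. Lemma 3.4 therefore applies with $J=2d$ and $R=\eta r_{k+1}$.

Each buyer chooses a favorite option at each scale, with ties broken in a fixed order. Let $(\tilde x,\tilde u)$ be the $\pi$-weighted sum of the resulting allocations and utilities. A buyer's menus do not depend on her own bid, so (1) holds. Moreover,

$$-m\eta\le\tilde u_i(v)\le u_i(v_i,\lfloor v_{-i}\rfloor)+m\eta.\tag{3}$$

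**Feasibility.** Fix $v$ and let $z^\circ=\lfloor v\rfloor$. From now on, $Y_k$, $g_k$ and $\mu_k$ without an argument are evaluated at $z^\circ$. Put

$$s^{(k)}=s(Y_{k+1},z^\circ,\mu_k)\in X,\qquad D_k=F(Y_{k+1},z^\circ,\mu_k)-F(Y_k,z^\circ,\mu_k)\ge0.$$

Suppose buyer $i$ chooses $z=(z_i,z^\circ_{-i})$ at scale $k$. Then $\|z-z^\circ\|\le2\eta r_{k+1}$. Consequently $Y_k(z)\subseteq Y_{k+1}$ and $\|z-z^\circ\|+|\mu_k(z)-\mu_k|\le14\eta$.

By Lemma 3.7(3), her proposal is within $28d/K$ of her part of $s(Y_k(z),z^\circ,\mu_k)$. The same lemma and the score guarantee of Lemma 3.4 give

$$F(Y_k(z),z^\circ,\mu_k)\ge F(Y_k,z^\circ,\mu_k)-15d\eta.$$

By Lemma 3.7(2), her allocation is thus within $\min\{1,D_k/\mu_k\}+44d/K$ of her part of $s^{(k)}$. The point $s^{(k)}$ is the same for all buyers.

**Claim 3.8.** $\sum_k\pi_k\min\{1,D_k/\mu_k\}\le7\zeta d(\log_2K+2)$.

*Proof of Claim 3.8.* Group the indices $k\in[K]$ by the interval $[\nu,2\nu)$ containing $\mu_k$, where $\nu\in\{1/K,2/K,4/K,\dots\}$. There are at most $\log_2K+2$ groups, each consisting of consecutive indices. The two end indices of a group contribute at most $2\zeta$.

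Within a group, let $G_k=F(Y_k,z^\circ,\mu_k)-h(z^\circ,r_k)$, which lies in $[0,d\nu]$. For an interior index $k$, Lemma 3.7(3) gives

$$D_k\le(g_{k+1}-g_{k-1})+(G_{k+1}-G_k)+d(\mu_k-\mu_{k+1}).$$

Multiply by $\pi_k$ and sum over the interior indices.

- Since $\pi_k(g_k-g_{k-1})=\zeta d(\mu_{k-1}-\mu_k)$ and $\pi_k\le2\pi_{k+1}$, the first term contributes at most $3\zeta d\nu$.
- Since $\pi_k\le\zeta$ is decreasing, summation by parts bounds the second by $\zeta d\nu$.
- The third contributes at most $\zeta d\nu$.

Because $\mu_k\ge\nu$, the group contributes at most $5\zeta d+2\zeta$ in total. ∎

Let $\bar s=\sum_k\pi_ks^{(k)}\in X$. We have shown that $\|\tilde x(v)-\bar s\|\le E$, where $E=O(d\log^2K/K)$ does not depend on $v$.

**Revenue.** Lemma 3.7(1) gives $z^\circ\cdot s^{(k)}\ge g_k-d\mu_0/2$. Also,

$$\sum_k\pi_k(g_k-g_0)=\sum_{j=1}^K\big((1-\zeta)^{j-1}-(1-\zeta)^K\big)(g_j-g_{j-1})\ge d\mu_0-\frac{2d}K.$$

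Hence $z^\circ\cdot\bar s\ge g_0-3d/K$.

Now let $\|w-v\|\le\epsilon_K$. Then $\|w-z^\circ\|\le2\epsilon_K\le r_1/2$, so $g_0\ge\mathrm{wel}(w)-2d\epsilon_K$. Since $v\ge z^\circ$, we obtain $v\cdot\tilde x(v)\ge\mathrm{wel}(w)-dE-O(d/K)$. By (3), $\tilde u_i(v)\le u_i(w)+2m\eta$. Lemma 3.5 completes the proof. ∎

**Corollary 3.9.** *Fix $d$ and $\Lambda$. For all sufficiently small $\rho$ and every $\mathcal D$, the learner of Fact 3.2 has regret*

$$O\!\left(\frac{d^3(\log\log\log\frac1\rho)^2}{\log\log\frac1\rho}\right)$$

*against auctions with $\Lambda$-Lipschitz menus.*

*Proof.* Take $K=\lfloor\ln\ln\frac1\rho\rfloor$ and $\epsilon'=4d^2\sqrt\rho$. Since $2^K\le(\ln\frac1\rho)^{0.7}$, we have $\epsilon'\le\epsilon_K$ for small $\rho$. Apply Theorem 3.6, and then Lemma 3.3 with radius $\epsilon'$, $\lambda=1-\epsilon'$ and $b=0$. The result is a $\rho^{-1/2}$-smooth auction that dominates $M$ up to the stated error. Now use Fact 3.2. ∎

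These slow rates cannot be substantially improved.

**Theorem 3.10.** *Consider three unit-demand buyers and two items, or three additive buyers and three items. Against auctions with 4-Lipschitz menus, every learner has worst-case regret*

1. *$\Omega(1/\log\log\frac1\epsilon)$ under adversarial noise, for all small $\epsilon$ and every $L$;*
2. *$\Omega(1/\log\log\log L)$ under Gaussian noise, for every fixed $\sigma>0$ and all large $L$.*

*Proof sketch.* At certain profiles, two buyers are both indifferent, and one way of breaking the tie earns $\Delta$ more. Noise hides the exact location of the tie, so the learner must use that outcome on a neighborhood. If a buyer receives this outcome at distance $r$ from her threshold, truthfulness forces her to keep it after a sideways move of about $r^{3/4}$. That move shifts the other buyer's threshold by a similar amount, and efficiency forces him to follow. After $K$ alternations the distance is constant and the outcome is costly. Choosing $\Delta=\Theta(1/K)$ makes every way of interrupting the chain cost $\Omega(1/K)$. The full proof is in Appendix B. ∎

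### 3.3 Arbitrary auctions

**Theorem 3.11.** *For every auction $M$, distribution $\mathcal D$ on $V$ and $\gamma>0$, there is an auction $N$ that is $A$-smooth for some $A$ and has $\mathrm{Rev}_{\mathcal D}(N)\ge\mathrm{Rev}_{\mathcal D}(M)-\gamma$.*

*Proof sketch.* By Lusin's theorem, each buyer's menu is continuous on a compact set of opposing bids that has probability close to 1. We serve her only near that set. We then coordinate the served buyers with Lemma 3.4, scoring an option by the number of distinct rounded outcomes nearby. The full proof is in Appendix C. ∎

Together with Fact 3.2, this gives consistency.

**Corollary 3.12.** *For every $\mathcal D$ on $V$, the regret of the learner of Fact 3.2 against all auctions tends to zero as $L\to\infty$ in the Gaussian and private models. The same holds in the adversarial model as $L\to\infty$ and $\epsilon\to0$.*

## 4 Characterizing learnability

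In this section, $\mathcal C$ is a class of auctions on $[0,\infty)^d$. We call it *shift-closed* if for every $M\in\mathcal C$ and $b\in\mathbb R^d_{\ge0}$, some $M'\in\mathcal C$ has $\mathrm{rev}_{M'}(v+b)\ge\mathrm{rev}_M(v)$ for all $v$. This holds when the seller can add a surcharge $b_{ij}$ to buyer $i$'s price for item $j$, as with item prices and lotteries.

We call $\mathcal C$ *learnable* in a model if, for all $H,\gamma>0$, some learner has regret at most $\gamma$ on every distribution over $[0,H]^d$. The learner outputs an auction on that cube. The sample size, and the tolerance $\epsilon>0$ in the adversarial model, may depend on $H$ and $\gamma$.

**Theorem 4.1.** *Fix any $\sigma,\alpha>0$. For a shift-closed class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is learnable under adversarial noise.*
2. *$\mathcal C$ is learnable under Gaussian noise.*
3. *$\mathcal C$ is privately learnable.*
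4. *For all $H,\gamma>0$ there is a $\Lambda$ such that every $M\in\mathcal C$ is $\gamma$-dominated on $[0,H]^d$ by an auction with $\Lambda$-Lipschitz menus.*
5. *For all $H,\gamma>0$ there is a finite set of smooth auctions such that every $M\in\mathcal C$ is $\gamma$-dominated on $[0,H]^d$ by one of them.*

*Condition 4 implies the others even if $\mathcal C$ is not shift-closed.*

*Proof.* By rescaling, it suffices to prove each conclusion for $H=1$ and $\gamma\le1$.

Assume condition 4. Theorem 3.6 and Lemma 3.3 give a single $A$ such that every $M\in\mathcal C$ is $2\gamma$-dominated by an $A$-smooth auction. A finite net of the $A$-smooth auctions gives condition 5. By Fact 3.2, condition 5 implies conditions 1, 2 and 3.

For the converses, we show that each of conditions 1–3 implies the following statement.

($*$) There is an $A$ such that, for every $M\in\mathcal C$ and finitely supported $\mathcal D$ on $V$, some $A$-smooth $N$ has $\mathrm{Rev}_{\mathcal D}(N)\ge\mathrm{Rev}_{\mathcal D}(M)-3\gamma$.

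This suffices. The difference $\mathrm{Rev}_{\mathcal D}(N)-\mathrm{Rev}_{\mathcal D}(M)$ is affine in $\mathcal D$, and is affine and continuous in $N$ on a compact convex set. The minimax theorem [9] therefore gives one $N$ that works for all $\mathcal D$. Taking point masses yields condition 4.

To prove ($*$), take a learner with regret $\gamma$ on $[0,2]^d$, and let $t=\gamma/(2d)$. By shift-closure, it earns at least $\mathrm{Rev}_{\mathcal D}(M)-\gamma$ on each translate $\mathcal D+b$ with $b\in[0,t]^d$.

*Condition 1.* We may assume $\epsilon\le t$. Let the true distribution be $\mathcal D+\epsilon\xi$, and let the adversary subtract $\epsilon\xi$ from every sample. The output is then independent of $\xi$. Apply Lemma 3.3 to the output with $\lambda=1$ and $b=0$, and average over the output. This proves ($*$) with $A=4d^2/\epsilon$.

*Conditions 2 and 3.* There are a probability measure $\nu$ and a constant $B$ with the following property. On every distribution, the learner outputs $N_\omega$, where $\omega$ has a density $f$ with $\int f^2d\nu\le B$.

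- In the Gaussian model, $\omega$ consists of the data and the learner's coins, $\nu$ is its law when all values are zero, and $B=e^{4dL/\sigma^2}$.
- In the private model, $\nu$ is the output law on one fixed training set, and $B=e^{2\alpha L}$.

Let $R_\omega$ be the revenue function of $N_\omega$, extended by zero outside $[0,2]^d$, and let $R^\epsilon_\omega(v)=\mathbb E_\xi R_\omega(v+\epsilon\xi)$. By continuity of translation in $L^2$ and dominated convergence, some $\epsilon\in(0,t]$ satisfies

$$\|R-R^\epsilon\|_{L^2(\nu\times\mathrm{Leb})}\le\gamma\,t^{d/2}/\sqrt B.$$

This $\epsilon$ depends on neither $M$ nor $\mathcal D$.

Draw $b$ uniformly from $[0,t]^d$ and run the learner on $\mathcal D+b$. By Cauchy–Schwarz, $\mathbb E_{b,\omega}|R_\omega(v+b)-R_\omega^\epsilon(v+b)|\le\gamma$ for every $v\in V$. Apply Lemma 3.3 to $N_\omega$ with $\lambda=1$ and this $b$ and $\epsilon$, and average over $(b,\omega)$. The result is $(4d^2/\epsilon)$-smooth and earns at least $\mathrm{Rev}_{\mathcal D}(M)-2\gamma-2dt$. This proves ($*$). ∎

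The theorem explains why [17] needed a distributional assumption for item pricing.

**Example 4.2.** Item pricing for two unit-demand buyers and two items is shift-closed. Let $M$ first offer buyer 1 the prices $(\frac1{10},2)$, and then offer buyer 2 the remaining items at prices $(\frac12,1)$. Suppose $N$ has Lipschitz menus and $\gamma$-dominates $M$ on $V$.

At $v_1=(\frac1{10},0)$ and $v_2=(1,1)$, the auction $M$ earns the optimal welfare. So buyer 2's utility in $N$ is at most $\gamma$. Lower $v_{11}$ by an arbitrarily small amount. His utility remains at most $\gamma+o(1)$. By (1), his allocation at $v_2=(\frac12,\frac12)$ is then worth at most $\gamma+o(1)$.

At that profile $N$ earns at most $\frac1{10}+\gamma+o(1)$, whereas $M$ earns $\frac12$. Thus $\gamma\ge\frac15$, and item pricing is learnable in none of the three models.

## 5 Conclusions

For shift-closed classes of truthful auctions with bounded values, continuity of menus up to a small revenue loss is what makes learning from noisy data possible. On any fixed distribution, sufficiently small noise is harmless even against the optimal truthful auction. In the worst case, however, the noise must be extraordinarily small.

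**Future directions:** (1) Our lower bound uses three buyers and at least two items. Are the rates faster with two buyers, or with one item? (2) Which conditions beyond Lipschitz menus give a polynomial dependence on the noise and efficient learners? (3) Our constructions use lotteries. What is the characterization when the output must be deterministic?

## A Additional proofs about learning smooth auctions

*Proof of Fact 3.2.* We may assume $\rho\le1$. It suffices to construct a linear estimator $\hat E$ with $\mathbb E\sup_f|\hat Ef-\mathbb E_{\mathcal D}f|\le\rho$, where $f$ ranges over the 1-Lipschitz functions from $V$ to $[0,1]$.

Indeed, let $A=\rho^{-1/2}$. If $N$ is $A$-smooth, then $\mathrm{rev}_N/(3dA)$ is such a function. Maximize $\hat E\,\mathrm{rev}_N$ over a finite set of $A$-smooth auctions whose revenue functions are $\rho$-dense. The regret is at most $6dA\rho+\rho\le7d\sqrt\rho$.

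**Adversarial model.** Project the observations onto $V$ and average $f$ over them. To bound the error, partition $V$ into $k^d$ equal cubes, where $k=\lceil L^{1/(4d)}\rceil$. The error is at most $\epsilon+2/k$ plus the $\ell_1$ error of the clean sample's cell frequencies. The latter has expectation at most $k^d/\sqrt L$.

**Private model.** Add independent Laplace noise of scale $2/(\alpha L)$ to each cell frequency, which is $\alpha$-private [8]. Sum $f$ at the cell centers with these weights. The added expected error is at most $2k^d/(\alpha L)$.

**Gaussian model.** Let $k=\lceil\sqrt{\ln L}\rceil$. The tensor Bernstein polynomial $\sum_{j\in\{0,\dots,k\}^d}f(j/k)B_j(v)$ is uniformly within $\sqrt{d/k}$ of $f$.

For a scalar observation $w=v+\mathcal N(0,\sigma^2)$, the Hermite polynomial $\sigma^a\mathrm{He}_a(w/\sigma)$ has mean $v^a$ and second moment $\sum_i\binom ai^2i!\,\sigma^{2i}v^{2(a-i)}$. Substituting these polynomials for monomials gives an unbiased estimator of each $\mathbb E_{\mathcal D}B_j$ with variance $e^{O(k\log k)}$. After averaging over $L$ samples, the expected error summed over $j$ is $L^{-1/2+o(1)}$. ∎

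## B Additional proofs about the lower bound

We prove Theorem 3.10, beginning with unit-demand buyers.

### B.1 The distributions

Let $c>0$ be a sufficiently small absolute constant and let $K\ge2$ be even. Set $\Delta=c/K$ and $r_{K+1}=c$. For $k\in[K]$, put

$$r_k=r_{k+1}^{4/3},\qquad \ell_k=4r_{k+1},\qquad q_k=\lceil r_k^{-0.3}\rceil,$$

and let $P=\lceil r_2^{-0.01}\rceil$. Since $c$ is small, $\sum_{j\le k}r_j^a\le2r_k^a$ for every $a\ge0.05$.

Draw independent *digits* $a_1,\dots,a_K$. For $k\ne2$, the digit $a_k$ is uniform on $\{0,\dots,q_k-1\}$. The digit $a_2$ is a sum of $P$ independent variables uniform on $\{0,\dots,q_2-1\}$. Adding 1 to $a_k$ changes its law by at most $1/q_k$ in total variation.

The unknown parameter is $\varphi\in\{0,\dots,q_2-1\}$. It determines the offset

$$\tau=r_1\cdot\big((a_2+\varphi)\bmod q_2\big)\in[0,r_2].$$

For $i\in\{1,2\}$ and a *level* $k\in\{0,\dots,K+1\}$, define

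$$t_i^k=\sum_{2\le j\le k,\ j\equiv i}r_j,\qquad s_i^k=\sum_{j\in[K],\ j\equiv i}\ell_j\big(2a_j+\mathbf 1[j\le k]\big),$$

where congruences are modulo 2. The $j$th term of $s_i^k$ is at most $32r_j^{0.44}$. Hence $s_i^k\le\frac14$. Because $0.44>(3/4)^3$, the terms with index below $j$ sum to at most $\ell_j/2$.

The level-$k$ profile is

$$v_1=\left(\tfrac12+\Delta+\tau+t_1^k,\ s_1^k\right),\qquad v_2=\left(s_2^k,\ \tfrac12-t_2^k\right),\qquad v_3=(1,1).$$

The distribution $\mathcal D_\varphi$ draws the digits and, independently, a level. Level 0 has weight 1, each of the levels $1,\dots,K$ has weight $4\Delta$, and level $K+1$ has weight $1/K$. We normalize by the total weight, which is at most 2.

### B.2 The benchmark auction

Define functions $T_1$ and $T_2$ by prescribing, for every choice of digits,

$$T_1(s_2^k)=\tau+t_1^{k+1}\quad(k=0,2,\dots,K),\qquad T_2(s_1^k)=t_2^{k+1}\quad(k=0\text{ or }k=1,3,\dots,K-1).$$

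These prescriptions are consistent and 1-Lipschitz. To see this, compare two arguments through their coefficients $2a_j+\mathbf 1[j\le k]$. If all coefficients agree, so do the prescribed values. Otherwise, let $j$ be the largest index at which they differ. The arguments are then at least $\ell_j/2=2r_{j+1}$ apart. If the two levels agree, the values differ by at most $r_2$. If not, both levels are at most $j$, so both values lie in $[0,2r_{j+1}]$.

Extend $T_1$ and $T_2$ to 1-Lipschitz maps from $[0,1]$ to $[0,2c]$.

The auction $M_\varphi$ offers item 1 to buyer 1 at price $\frac12+\Delta+T_1(v_{21})$, and item 2 to buyer 2 at price $\frac12-T_2(v_{12})$. If both are indifferent, only buyer 1 buys. In any other tie, an indifferent buyer 1 declines and an indifferent buyer 2 buys. Buyer 3 then buys one unsold item at price 1 if he values it at 1. His utility is always zero, so $M_\varphi$ is truthful and has 1-Lipschitz menus.

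At levels $0$ and $K+1$, both buyers are indifferent. At the other odd levels, buyer 1 is indifferent and buyer 2 strictly wants to buy. At the other even levels, buyer 2 is indifferent and buyer 1 strictly declines. With $W=\frac32$, the revenue is therefore

$$W+(v_{11}-\tfrac12)\ \text{ at levels }0\text{ and }K+1,\qquad W-T_2(v_{12})\ \text{ at levels }1,\dots,K.\tag{4}$$

### B.3 No auction is good for every $\varphi$

Fix any auction $N=(x,u)$, and let $y_1=x_{11}$ and $y_2=1-x_{22}$. Put $S=x_{31}+x_{32}$ and $Z=2-S-x_{11}-x_{22}\ge0$. Then $|y_1-y_2|\le|1-S|+Z$.

On the support, the mass counted by $Z$ is worth at most $\frac14$ per unit. Welfare is thus at most $\frac32-\frac{1-S}2-\frac Z4+(v_{11}-\frac12)y_1$. Since $S\le1$,

$$\mathrm{rev}_N\le W+(v_{11}-\tfrac12)y_1-\tfrac14|y_1-y_2|-u_1.\tag{5}$$

Now draw $\varphi$ uniformly. Then $\tau$ is uniform on $\{0,r_1,\dots,(q_2-1)r_1\}$ and independent of the digits. Let $y_i^k$ be the expectation of $y_i$ at level $k$.

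**Claim B.1.** *If $k\in[K]$ and $i\equiv k$, then $y_i^k\ge y_i^{k-1}-4r_k^{0.05}$.*

*Proof.* Let $x'$ be buyer $i$'s probability of receiving item $3-i$. Adding two instances of (1) shows that, when only her coordinates $(t_i,s_i)$ change, the increments satisfy $\delta t_i\,\delta y_i+\delta s_i\,\delta x'\ge0$.

Let $A$ be a random profile of level $k-1$. Obtain $B$ and $C$ by moving buyer $i$'s coordinates by $(0,2\ell_k)$ and $(r_k,\ell_k)$, respectively. Apply the inequality to $(A,C)$ and to $(B,C)$, and add:

$$2r_k\,y_i(C)\ge r_k\big(y_i(A)+y_i(B)\big)-\ell_k\big(x'(B)-x'(A)\big).$$

The profile $B$ is $A$ with $a_k$ increased by 1 and $\tau$ held fixed. Their laws are therefore within $1/q_k$ in total variation, and

$$\mathbb E\,y_i(C)\ge y_i^{k-1}-\frac1{2q_k}-\frac{\ell_k}{2r_kq_k}\ge y_i^{k-1}-3r_k^{0.05}.$$

For $k\ge2$, the profile $C$ has the law of level $k$. For $k=1$, it has that law with $\tau$ shifted by $r_1$. This costs at most a further $1/q_2\le r_1^{0.05}$. ∎

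The errors in Claim B.1 sum to at most $\frac14$. Chaining the claim through the levels gives

$$y_1^K\ge y_1^0-\tfrac14-\sum_{k=1}^K|y_1^k-y_2^k|.\tag{6}$$

By (4) and (5), the expected shortfall of $N$ relative to $M_\varphi$ is bounded below as follows.

- At level 0, it is at least $\Delta(1-y_1^0)$.
- At level $k\in[K]$, it is at least $\frac14|y_1^k-y_2^k|-\Delta-5r_{\min\{k+1,K\}}$.
- At level $K+1$, it is at least $\mathbb E\,u_1\ge c\,y_1^K$. This follows from (1), since the profile differs from level $K$ only in that $v_{11}$ is larger by $c$.

Multiply by the level weights, add, and use (6). The total is at least $\Delta(\frac34-4K\Delta-60r_K)\ge\Delta/2$. After normalizing,

$$\mathbb E_\varphi\big[\mathrm{Rev}_{\mathcal D_\varphi}(M_\varphi)-\mathrm{Rev}_{\mathcal D_\varphi}(N)\big]\ge\Delta/4.\tag{7}$$

### B.4 Additive buyers

Add a third item, worth zero to buyers 1 and 2. Independently of everything else, buyer 3 has type $v_3^\circ=(\frac34,\frac34,1)$ with probability $\frac13$ and type $v_3^\bullet=(1,1,\frac34)$ with probability $\frac23$. For fixed $v_1,v_2$, define *combined revenue* as the revenue at $v_3^\circ$ plus twice the revenue at $v_3^\bullet$.

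We show that combined revenue satisfies (4) and (5) with $W=\frac{31}4$, where $y_i$, $u_1$, $S$ and $Z$ are evaluated at $v_3^\circ$. Inequality (7) then follows with $\Delta/12$ in place of $\Delta/4$.

**Inequality (5).** Welfare at $v_3^\circ$ is at most $\frac94+\frac{S-1}4-\frac Z4+(v_{11}-\frac12)y_1$. At $v_3^\bullet$, welfare is at most $\frac{11}4$, and (1) gives $u_3\ge\frac14(S-1)^+$. Combined revenue is thus at most $\frac{31}4-\frac14(|S-1|+Z)+(v_{11}-\frac12)y_1-u_1$, as required.

**Equality (4).** For $i\in\{1,2\}$, let $e_i$ be $v_{ii}$ minus buyer $i$'s price in Section B.2. Raise both prices by $\psi=2\|v_3-v_3^\circ\|$, keeping the same tie rules. Offer buyer 3 the following options:

- nothing, for free;
- items $\{i,3\}$ at price $\frac74+e_i^+$, for $i=1,2$;
- all items at price $\frac{11}4+2(\max_ie_i-\frac18)^+$.

He receives his favorite among the options that use only unsold items, with ties broken toward the higher price.

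Every option with positive utility is available. Indeed, if buyer $i$ buys, then $e_i\ge\psi$, so $\{i,3\}$ has nonpositive utility. If the last option has positive utility, then $\psi>\frac14$, and a purchase by buyer 1 or 2 would force its price above 3.

The auction is therefore truthful and feasible, and its menus are 4-Lipschitz. On the support, type $v_3^\circ$ buys the two unsold items for $\frac74$. Type $v_3^\bullet$ buys everything for $\frac{11}4$, because then $\psi=\frac12$ and $e_i\le\frac18$. This gives (4).

### B.5 Hiding the parameter

A clean sample reveals $a_2$ and $\tau$, and hence $\varphi$. Both kinds of noise hide it.

**Adversarial noise.** Take the smallest even $K\ge2$ with $r_2\le\epsilon$, so that $K=O(\log\log\frac1\epsilon)$. The adversary subtracts $\tau$ from $v_{11}$. The learner's output is then independent of $\varphi$, and (7) gives regret $\Omega(1/K)$ for some $\varphi$.

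**Gaussian noise.** The generating function of $a_2$ has a zero of order $P$ at every nontrivial $q_2$th root of unity. Hence $\mathbb E[a_2^j\,\mathbf 1[a_2\equiv b\bmod q_2]]=\mathbb E[a_2^j]/q_2$ for every residue $b$ and every $j<P$. Given the other random choices, the profile is affine in $(a_2,\tau)$. So all the $\mathcal D_\varphi$ have the same mixed moments of degree below $P$.

Let $f_\varphi$ be the density of one noisy sample relative to $\nu=\mathcal N(0,\sigma^2I)$. Its Hermite expansion gives

$$\int(f_\varphi-f_0)^2d\nu=\sum_{a\in\mathbb N^d}\frac{(\mathbb E_{\mathcal D_\varphi}v^a-\mathbb E_{\mathcal D_0}v^a)^2}{a!\,\sigma^{2(a_1+\dots+a_d)}}\le\sum_{j\ge P}\frac{(d/\sigma^2)^j}{j!}\le4^{-P}e^{4d/\sigma^2}.$$

Take the smallest even $K\ge2$ with $P\ge2\log_2L$, so that $K=O(\log\log\log L)$. The laws of the whole training set under $\varphi$ and under $0$ are then within $e^{2d/\sigma^2}/L$ in total variation. By (7), the regret for some $\varphi$ is at least $\Delta/12-de^{2d/\sigma^2}/L$, which is $\Omega(1/K)$ for large $L$. ∎

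## C Additional proofs about arbitrary auctions

*Proof of Theorem 3.11.* Write $M=(x,u)$ and fix $\eta\in(0,\frac14]$.

The map $v_{-i}\mapsto u_i(\cdot,v_{-i})$ is a Borel map into the separable space $C([0,1]^m)$. By Lusin's theorem, its restriction to some compact set $Q_i$ with $\Pr_{\mathcal D}[v_{-i}\in Q_i]\ge1-\eta$ is continuous. Let $\omega$ be a common modulus of continuity for these $n$ restrictions. For $I\subseteq[n]$, let $C_I$ be the compact set of profiles with $v_{-i}\in Q_i$ for all $i\in I$.

**Colors and scales.** The *color* of a profile $w$ consists of the set $I(w)=\{i:w_{-i}\in Q_i\}$, together with $\mathrm{wel}(w)$ and $x(w)$ rounded down to multiples of $\eta$. Let $J$ be the number of possible colors. Order them first by the size of $I(w)$, then by rounded welfare, and then arbitrarily.

Let $K=\lceil J/\eta\rceil$ and $r_{K+1}=\eta$. For $k=K,\dots,1$, choose $r_k\in(0,r_{k+1}/4]$ so small that:

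1. $\beta_k:=2\omega(2r_k)+2mr_k\le\eta^2(r_{k+1}/2)^2/(8J)$;
2. for all $I$ and $I'$, every profile within $r_k$ of both $C_I$ and $C_{I'}$ is within $r_{k+1}$ of $C_{I\cup I'}$.

Compactness makes the second requirement possible. Use the grid of mesh $\epsilon=r_1/2$, and let $\Gamma_k(z)$ be the set of colors of profiles within $r_k$ of $z$.

**Menus.** Let $z^\circ=\lfloor v\rfloor$. Call buyer $i$ *active* if some $\bar v_{-i}\in Q_i$ is within $r_1$ of $z^\circ_{-i}$, and fix such a point as a function of $z^\circ_{-i}$. Inactive buyers receive and pay nothing.

For an active buyer, let $U=u_i(\cdot,\bar v_{-i})$. For each scale $k$ and grid profile $z=(z_i,z^\circ_{-i})$, choose a profile $w$ of highest color among those in $C_{\{i\}}$ within $r_k$ of $z$. One exists, since $(z_i,\bar v_{-i})$ qualifies. The proposal is $x_i(w)$, and the score is the number of colors in $\Gamma_k(z)$.

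The functions $U$ and $u_i(\cdot,w_{-i})$ differ by at most $\omega(2r_k)$, so (1) gives (2) with $\beta=\beta_k$. Apply Lemma 3.4 with $R=r_{k+1}/2$, and average the buyers' choices uniformly over the $K$ scales. The resulting pair $(\tilde x,\tilde u)$ satisfies (1) and has $\tilde u_i\ge-m\eta$.

**Feasibility.** Fix $v$. Call a scale $k$ *stable* if $\Gamma_k(z^\circ)=\Gamma_{k+1}(z^\circ)$. These sets are nested, so at most $J\le\eta K$ scales are unstable.

At a stable scale, let $w^k$ be a profile of highest color within $r_k$ of $z^\circ$. Every active buyer $i$ belongs to $I(w^k)$. Otherwise, requirement 2 would put a color with a larger set of buyers in $\Gamma_{k+1}(z^\circ)=\Gamma_k(z^\circ)$.

Suppose an active buyer $i$ chooses $z$ at this scale. Lemma 3.4 shows that $\Gamma_k(z)\subseteq\Gamma_{k+1}(z^\circ)$. Because scores are integers, it also shows that $\Gamma_k(z)$ has at least as many colors as $\Gamma_k(z^\circ)$. Hence $\Gamma_k(z)=\Gamma_k(z^\circ)$. Her proposal therefore comes from a profile with the color of $w^k$, and is within $\eta$ of $x_i(w^k)$. Accounting for the terms $\eta z$ and the unstable scales,

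$$\tilde x(v)\le\frac1K\sum_{k\text{ stable}}x(w^k)+4\eta\mathbf 1.$$

**Revenue.** Let $w\in C_{[n]}$ and $\|v-w\|\le\epsilon$. Then $\|w-z^\circ\|\le r_1$, so all buyers are active. By the order on colors, $\mathrm{wel}(w^k)\ge\mathrm{wel}(w)-\eta$ at every stable scale. Since $\|v-w^k\|\le\eta$, we obtain $v\cdot\tilde x(v)\ge\mathrm{wel}(w)-4d\eta$. Also,

$$\tilde u_i(v)\le u_i(w)+mr_1+\omega(2r_1)+m\eta\le u_i(w)+2m\eta.$$

Lemma 3.5 now gives an auction earning at least $\mathrm{rev}_M(w)-O(d^2\eta)$ at every such $v$. Lemma 3.3, with $\lambda=1-\epsilon$ and $b=0$, turns it into a smooth auction earning at least $\mathrm{rev}_M(w)-O(d^2\eta)$ at every $w\in C_{[n]}$.

The set $C_{[n]}$ has probability at least $1-n\eta$, and revenues lie in $[0,d]$. The expected loss is therefore $O(d^2\eta)$, which is at most $\gamma$ for small $\eta$. ∎
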